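\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,eucal}

\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CM}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}

\numberwithin{equation}{section}

\title[The Gaussian law for random circulant matrices]{A short proof
of the Gaussian law for random circulant matrices under Lindeberg's
condition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
This note gives a short, self-contained proof of Meckes's theorem that
a random circulant matrix has a complex normal limiting spectral
distribution when its first row consists of independent standardized
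random variables satisfying Lindeberg's condition. The argument is
Lindeberg's proof of the central limit theorem, with the summands taken
in a greedily chosen order. No covariances or joint distributions of
eigenvalues are computed. The same estimate and a standard truncation
give almost sure convergence when the entries come from a single
sequence which is either identically distributed or bounded in $L^p$
for some $p>2$.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_0,X_1,\dotsc$ be independent complex random variables, and let
\[
\CM_n = \big[ X_{(k-j) \bmod n} \big]_{j,k=0}^{n-1}
\]
be the circulant matrix generated by the first $n$ of them. If
$\zeta^n=1$, then $(1,\zeta,\dotsc,\zeta^{n-1})$ is an eigenvector of
$\CM_n$. The eigenvalues of $n^{-1/2}\CM_n$ are therefore the values of
\[
S(\zeta) = \frac{1}{\sqrt{n}} \sum_{j=0}^{n-1} X_j \zeta^j
\]
at the $n$th roots of unity. Meckes \cite[Theorem 1]{Meckes09} proved
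that their empirical distribution converges in probability to the
standard complex normal law if the $X_j$ have mean $0$, variance $1$
and a common value of $\E X_j^2$, and satisfy Lindeberg's condition.
The i.i.d.\ case, stated for Fourier coefficients, goes back to Freedman
and Lane \cite{FL}, and an analogue on the whole circle to Salem and
Zygmund \cite{SZ} (see also \cite{AP}). Symmetric variants are treated
in \cite{BB,BM,MMS}, and other finite groups in
\cite{Adamczak,Meckes12}.

The proof in \cite{Meckes09} rests on normal approximation, first for
single eigenvalues and then for pairs. Here we instead assemble $S$ one
term at a time and follow a single average over the spectrum. The terms
may be added in any order, and Parseval's identity always supplies an
unused term which hardly affects that average. In Section \ref{S:LSD}
we use this to prove Meckes's theorem, with no hypothesis on
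$\E X_j^2$. In Section \ref{S:as} we deduce from the same estimate an
almost sure version which contains \cite[Theorem 2]{Meckes09}, without
the concentration inequalities used there.

\section{Limiting spectral distribution}\label{S:LSD}

For a function $u$ on the $n$th roots of unity, write
$\av{u} = \frac{1}{n}\sum_{\zeta^n=1} u(\zeta)$. The empirical spectral
measure $\mu_n$ of $n^{-1/2}\CM_n$ is then given by
$\int f\,d\mu_n = \av{f(S)}$, and Parseval's identity reads
\begin{equation}\label{E:Parseval}
\sum_{j=0}^{n-1} \abs{\av{u\,\zeta^j}}^2 = \big\langle\abs{u}^2\big\rangle.
\end{equation}
Let $\gamma_\C$ be the measure on $\C$ with density
$\pi^{-1}e^{-\abs{z}^2}$.

\begin{thm}\label{T:ip}
Assume that
\begin{equation}\label{E:moments}
\E X_j = 0, \qquad \E\abs{X_j}^2 = 1
\end{equation}
for all $j$, and that for each $\varepsilon>0$,
\begin{equation}\label{E:Lindeberg}
\lim_{n\to\infty} \frac{1}{n}\sum_{j=0}^{n-1}
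  \E\big(\abs{X_j}^2 1_{\abs{X_j}>\varepsilon\sqrt{n}}\big) = 0.
\end{equation}
Then $\int f\,d\mu_n \to \int f\,d\gamma_\C$ in $L^2$ for every bounded
Borel function $f:\C\to\R$ which is continuous almost everywhere. In
particular, $\mu_n\to\gamma_\C$ in expectation and weak-$*$ in
probability.
\end{thm}

The admissible functions include all bounded continuous functions, as
well as the indicators of convex Borel sets used in \cite{Meckes09}.

\begin{proof}
Suppose first that $f$ is smooth and is constant outside a compact set.
Implied constants will depend only on $f$. Put
\[
\rho(h) = \min\big\{\abs{h}^2,\abs{h}^3\big\}, \qquad
r_j = \E\rho\big(X_j/\sqrt{n}\big), \qquad
\eta_n = \frac{1}{\sqrt{n}} + \sum_{j=0}^{n-1} r_j .
\]
The events $\abs{X_j}\le\varepsilon\sqrt{n}$ contribute at most
$\varepsilon$ to the last sum, so $\eta_n\to0$ by \eqref{E:Lindeberg}.

\medskip

\emph{Taylor expansion.} Let $G$ have law $\gamma_\C$, and for
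$0\le m\le n$ set
\[
f_m(z) = \E f\big(z+\sqrt{1-m/n}\,G\big).
\]
Thus $f_n=f$ and $f_0(0)=\int f\,d\gamma_\C$, and $f_m$ and its
derivatives obey the same uniform bounds as $f$ and its derivatives. In
complex notation, Taylor's theorem gives
\[
f_{m+1}(z+h) = f_{m+1}(z) + \Re\big(P_m(z)h+Q_m(z)h^2\big)
  + R_m(z)\abs{h}^2 + O(\rho(h)),
\]
where $P_m=2\partial_z f_{m+1}$, $Q_m=\partial_z^2 f_{m+1}$ and
$R_m=\partial_z\partial_{\bar z}f_{m+1}$ are all $O(1)$. Take
$h=G/\sqrt{n}$ and integrate. Since $\E G=\E G^2=0$ and
$\E\abs{G}^2=1$, we get $f_m=f_{m+1}+R_m/n+O(n^{-3/2})$. Hence
\begin{equation}\label{E:Taylor}
\begin{split}
f_{m+1}(z+h)-f_m(z) &= \Re\big(P_m(z)h+Q_m(z)h^2\big)\\
  &\quad + R_m(z)\big(\abs{h}^2-\tfrac1n\big)
  + O\big(\rho(h)+n^{-3/2}\big).
\end{split}
\end{equation}

\medskip

\emph{Choice of the order.} We define an ordering $j_0,\dotsc,j_{n-1}$
of $\{0,\dotsc,n-1\}$ and the corresponding partial sums $S_m$ of $S$,
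starting from $S_0=0$. Suppose that $m<n$ and that $j_0,\dotsc,j_{m-1}$
and $S_m$ have been defined. The map $j\mapsto 2j \bmod n$ is at most
two-to-one, so by \eqref{E:Parseval},
\[
\sum_{j=0}^{n-1} \Big( \abs{\av{P_m(S_m)\,\zeta^j}}^2
  + \abs{\av{Q_m(S_m)\,\zeta^{2j}}}^2 \Big) = O(1).
\]
Among the $n-m$ unused indices, let $j_m$ be the one with the smallest
summand (the least such index if there is a tie). Then
\[
A_m=\av{P_m(S_m)\,\zeta^{j_m}} \quad\text{and}\quad
B_m=\av{Q_m(S_m)\,\zeta^{2j_m}}
\]
are both $O(1/\sqrt{n-m})$. Set $a_m=X_{j_m}/\sqrt{n}$ and
$S_{m+1}=S_m+a_m\zeta^{j_m}$.

Let $\F_m$ be the $\sigma$-field generated by $(j_\ell,a_\ell)$ for
$\ell<m$, and write $\E_m=\E(\,\cdot\mid\F_m)$. Then $S_m$, $j_m$,
$A_m$ and $B_m$ are $\F_m$-measurable. Each entry is selected before it
is looked at: for fixed distinct $i_0,\dotsc,i_m$, the event
$\{j_0=i_0,\dotsc,j_m=i_m\}$ is determined by
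$X_{i_0},\dotsc,X_{i_{m-1}}$, and these are independent of $X_{i_m}$.
So on $\{j_m=j\}$, the conditional law of $a_m$ given $\F_m$ is the law
of $X_j/\sqrt{n}$. In particular,
\[
\E_m a_m=0, \qquad \E_m\abs{a_m}^2=\frac1n, \qquad
\E_m\rho(a_m)=r_{j_m}.
\]

\medskip

\emph{Summation.} Since $S_n=S$, the increments
$\xi_m=\av{f_{m+1}(S_{m+1})-f_m(S_m)}$, $0\le m<n$, add up to
$\int f\,d\mu_n-\int f\,d\gamma_\C$. Averaging \eqref{E:Taylor} over
$\zeta$, with $z=S_m(\zeta)$ and $h=a_m\zeta^{j_m}$, gives
\[
\xi_m = \Re\big(A_ma_m+B_ma_m^2\big)
  + \av{R_m(S_m)}\big(\abs{a_m}^2-\tfrac1n\big)
  + O\big(\rho(a_m)+n^{-3/2}\big).
\]
Therefore
\begin{align}
\E_m\xi_m &= O\left(\frac{1}{n\sqrt{n-m}}+r_{j_m}\right),
  \label{E:drift}\\
\xi_m &= O\left(\frac{\abs{a_m}}{\sqrt{n-m}}
  +\min\big\{1,\abs{a_m}^2\big\}+\frac1n\right), \label{E:size}
\end{align}
where in \eqref{E:size} we use the trivial bound $\xi_m=O(1)$ if
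$\abs{a_m}>1$. As $\min\{1,\abs{h}^4\}\le\rho(h)$, it follows from
\eqref{E:size} that $\E_m\xi_m^2$ also obeys the bound in
\eqref{E:drift}. Every index is used exactly once, so these bounds sum
over $m$ to $O(\eta_n)$. The martingale differences
$D_m=\xi_m-\E_m\xi_m$ are orthogonal, with $\E D_m^2\le\E\xi_m^2$, and so
\begin{equation}\label{E:final}
\int f\,d\mu_n-\int f\,d\gamma_\C = \sum_{m=0}^{n-1}D_m+O(\eta_n),
\qquad
\E\bigg(\sum_{m=0}^{n-1}D_m\bigg)^2 = O(\eta_n).
\end{equation}
This proves the theorem for such $f$.

A general $f$ is bounded and is Riemann integrable on every square.
Given $\varepsilon>0$, we can thus find functions $f_-\le f\le f_+$ of
the kind just treated with $\int(f_+-f_-)\,d\gamma_\C<\varepsilon$. Then
\[
\abs{\int f\,d(\mu_n-\gamma_\C)}
  \le \varepsilon+\max_{\pm}\abs{\int f_\pm\,d(\mu_n-\gamma_\C)},
\]
and the last term tends to $0$ in $L^2$.
\end{proof}

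\medskip

The smoothing and telescoping above are those of Lindeberg
\cite{Lindeberg}, in the conditional form customary for martingales.
Some form of the central limit theorem is unavoidable here: if the
$X_j$ are rotationally invariant, then $\E\mu_n$ is exactly the law of
$n^{-1/2}\sum_{j<n}X_j$. The one idea added to Lindeberg's is the
choice of $j_m$. The smallness of $A_m$ removes the fluctuations of
$\mu_n$, and that of $B_m$ removes the influence of $\E X_j^2$.
Revealing independent variables in an adaptive order is a familiar
device, for instance in the study of decision trees \cite{OSSS}, but we
know of no earlier use of it for this problem.

The proofs in \cite{Meckes09,Meckes12} follow a plan of Bose and Mitra
\cite{BM}. They compute the covariance matrices of one and of two
eigenvalues, set aside the exceptional frequencies and pairs of
frequencies, and apply a quantitative central limit theorem from
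\cite[Section 18]{BR} in dimensions two and four. The most elementary
version of this plan that we know is that of Bercu and Bryc \cite{BB},
who use characteristic functions and treat real entries with bounded
third moments. It avoids \cite{BR}, but still needs the covariances and
two normal approximations, uniform over frequencies and over pairs. The
proof above replaces all of these by one pass through Lindeberg's
argument. Against \cite{BB}, the saving for convergence in probability
is one of ingredients more than of length. A further saving appears in
the next section. The variance of $\int f\,d\mu_n$ is of order $1/n$
even for Gaussian entries, and so is not summable, whereas
\eqref{E:size} controls higher moments as well.

\section{Almost sure convergence}\label{S:as}

In \cite[Theorem 2]{Meckes09}, almost sure convergence is obtained from
concentration of measure, for entries which are uniformly bounded or
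which satisfy a quadratic transportation cost inequality with a common
constant. Both cases are covered by the next result, as we check after
the proof.

\begin{thm}\label{T:as}
Assume \eqref{E:moments} and either of the following conditions.
\begin{enumerate}
\item $\sup_j\E\abs{X_j}^p<\infty$ for some $p>2$.
\item The $X_j$ are identically distributed.
\end{enumerate}
Then with probability $1$, $\mu_n\to\gamma_\C$ weak-$*$.
\end{thm}

\begin{proof}
Countably many smooth compactly supported functions are dense in
$C_0(\C)$, so it is enough to prove that
$\int f\,d\mu_n\to\int f\,d\gamma_\C$ almost surely for each real $f$
of this kind.

Suppose first that $\sup_j\E\abs{X_j}^8<\infty$, and allow implied
constants to depend on this supremum. Then $\eta_n=O(n^{-1/2})$, and
\eqref{E:size} gives
\[
\norm{D_m}_4^2 \le 4\norm{\xi_m}_4^2 = O\left(\frac{1}{n(n-m)}\right),
\]
where $\norm{\cdot}_q$ denotes the $L^q$ norm. We need only an
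elementary case of Burkholder's inequality. For real $M$ and $D$,
\[
(M+D)^4 \le M^4+4M^3D+8M^2D^2+3D^4 .
\]
With $M=\sum_{\ell<m}D_\ell$ and $D=D_m$ we have $\E M^3D=0$, so the
Cauchy--Schwarz inequality yields
$\norm{M+D}_4^2\le\norm{M}_4^2+4\norm{D}_4^2$. By induction, for $n\ge2$,
\[
\E\bigg(\sum_{m=0}^{n-1}D_m\bigg)^4
  \le \bigg(4\sum_{m=0}^{n-1}\norm{D_m}_4^2\bigg)^2
  = O\left(\frac{\log^2 n}{n^2}\right).
\]
This is summable in $n$, and the claim follows from \eqref{E:final} and
the Borel--Cantelli lemma.

\medskip

The general case follows by truncation. Let $0<\varepsilon<1/2$. Under
either condition there is an $L$ with
$\E\big(\abs{X_j}^21_{\abs{X_j}>L}\big)\le\varepsilon^2$ for all $j$. Put
\[
T_j=X_j1_{\abs{X_j}\le L}-\E\big(X_j1_{\abs{X_j}\le L}\big),
\qquad Y_j=T_j/\norm{T_j}_2 .
\]
Since $\norm{X_j-T_j}_2\le\varepsilon$, we have $\abs{Y_j}\le4L$ and
$\norm{X_j-Y_j}_2\le2\varepsilon$. The first part of the proof applies
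to the spectral measures $\nu_n$ built from the $Y_j$. By the
Cauchy--Schwarz inequality and \eqref{E:Parseval},
\[
\abs{\int f\,d\mu_n-\int f\,d\nu_n}
  \le \abs{f}_{\mathrm{Lip}}
  \bigg(\frac1n\sum_{j=0}^{n-1}\abs{X_j-Y_j}^2\bigg)^{1/2}.
\]
The strong law of large numbers states that
$\frac1n\sum_{j<n}(U_j-\E U_j)\to0$ almost surely for independent $U_j$
which are either bounded in $L^q$ for some $q>1$, or identically
distributed and integrable (see \cite[Section 5.4]{Chung}). Applying it
to $U_j=\abs{X_j-Y_j}^2$, we find that almost surely
\[
\limsup_{n\to\infty}\abs{\int f\,d\mu_n-\int f\,d\gamma_\C}
  \le 2\varepsilon\abs{f}_{\mathrm{Lip}}.
\]
Now let $\varepsilon\to0$ along a sequence.
\end{proof}

\medskip

Both cases of \cite[Theorem 2]{Meckes09} have bounded eighth moments,
and so need only the first half of this proof. For bounded entries this
is clear. Suppose instead that the law $\mu$ of $X_j$ satisfies the
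quadratic transportation cost inequality
$W_2(\nu,\mu)\le\sqrt{2KH(\nu|\mu)}$ for all probability measures
$\nu$, where $W_2$ is the quadratic Wasserstein distance and
$H(\nu|\mu)=\int\log(d\nu/d\mu)\,d\nu$. Let $t\ge1$ be such that
$\Prob[\abs{X_j}>t]>0$, and take $\nu$ to be $\mu$ conditioned on
$\{\abs{z}>t\}$. Then $H(\nu|\mu)=-\log\Prob[\abs{X_j}>t]$, while
$W_2(\nu,\mu)\ge t-1$ by the triangle inequality in $L^2$. Hence
\[
\Prob\big[\abs{X_j}>t\big]\le e^{-(t-1)^2/(2K)},
\]
which bounds $\E\abs{X_j}^8$ in terms of $K$.

The estimates for Theorem \ref{T:ip} and for the eighth moment case of
Theorem \ref{T:as} involve one value of $n$ at a time. These two
results therefore hold for triangular arrays, which recovers the
extension noted in \cite{Meckes09}. The truncation step does use a
single sequence $X_0,X_1,\dotsc$.

That step is standard for patterned random matrices; see \cite{BDJ}.
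Condition (2) is the case which Meckes \cite{Meckes09} expected to hold,
and the same truncation would also derive it from the bounded case
proved there. Earlier almost sure results for real entries appear in
Massey, Miller, and Sinsheimer \cite{MMS} and in Bercu and Bryc
\cite{BB}.

\end{document}
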